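\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\Min}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\trans}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Linear Convergence of a Natural Gradient Algorithm at Singular Minima
of Monotonic Analytic-Composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
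\maketitle

\begin{abstract}
Covariance matrix adaptation is usually explained by saying that the covariance
matrix learns the inverse Hessian. We ask what can be learned, and whether linear
convergence survives, when the Hessian at the minimum is singular and the function is
not convex. We give a comparison-based, affine-invariant natural gradient algorithm
with a fixed finite sample size and constant learning rates. On every increasing
transform of a real-analytic function with a bounded initial sublevel set, we prove
that it converges almost surely to a critical value, at least at an algebraic rate. We
then prove that the convergence is linear at every minimum that is nondegenerate with
respect to its Newton polyhedron in some unknown affine coordinates. This condition is
generic for each polyhedron and allows arbitrarily high, unequal orders of vanishing.
The Newton polyhedron takes over the role of the Hessian: the covariance matrix finds
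the hidden coordinates and a maximal box in the sublevel set. When the polyhedron has
a single compact facet, the eigenvalues decay with exponents given by the normal of
that facet. The analysis uses the volume of the sublevel set, Akimoto's invariant
cost, as a bound on the total amount of adaptation.
\end{abstract}

\section{Introduction}

The Covariance Matrix Adaptation Evolution Strategy (CMA-ES, \cite{Hansen2001})
minimizes a black-box function by sampling from a Gaussian distribution and updating
that distribution from comparisons of the samples. Its core update is a natural
gradient step \cite{Ollivier2017}. Akimoto \cite{Akimoto2012} asked which matrix such
an update aims at and how fast the algorithm converges. He replaced the objective $f$
by the invariant cost
\[
 V_f(x)=\vol\{x': f(x')\le f(x)\}^{2/d}
\]
and analyzed the exact natural gradient descent (NGD) of its expectation. On
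increasing transforms of convex quadratic functions, the covariance matrix becomes
proportional to the inverse Hessian and the convergence is linear.

Later analyses of covariance adaptation have kept the Hessian at the center.
Glasmachers and Krause \cite{Glasmachers2022} treat the Hessian Estimation ES on convex
quadratic functions. Gissler \cite{Gissler2024} proves linear convergence of a
finite-sample variant of the CMA-ES on ellipsoidal functions. Kimura and Akimoto
\cite{Kimura2026} study quantile weights with infinitely many samples on quadratic
functions. For step-size adaptation, linear convergence is known on smooth strongly
convex functions and on classes of scaling-invariant functions
\cite{Akimoto2022,Toure2023}, and near local minima by coupling with quadratic models
\cite{Gissler2026}. In all these settings one fixed metric suits all small sublevel
sets.

At a singular minimum there may be no such metric. The sublevel sets of $x_1^2+x_2^6$
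become arbitrarily thin. Those of $x_1^8+x_1^2x_2^2+x_2^8$ are crosses that fill a
vanishing fraction of their convex hulls. Such minima are difficult even when
gradients are available. Davis, Drusvyatskiy and Jiang \cite{Davis2024} obtain a
nearly linear rate under fourth-order growth. The ellipsoid method of Lee and Valiant
\cite{Lee2016} allows any order of growth but needs star-convexity.

We show that covariance adaptation gives linear convergence at singular minima of any
order, without any form of convexity and from comparisons alone. The assumption on the
minimum is the classical nondegeneracy condition of Kouchnirenko and Varchenko
\cite{Kouchnirenko1976,Varchenko1976}. As far as we know, linear convergence on this
class has not been proven for any evolution strategy, or for any gradient method. We
also identify what replaces the inverse Hessian as the target of the covariance
matrix. The algorithm is a variant of the NGD designed for this purpose. The results
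are not claims about the standard CMA-ES.

Section~\ref{sec:algo} presents the algorithm and its basic properties.
Section~\ref{sec:conv} proves global convergence (Theorem~\ref{thm:global}), linear
convergence (Theorem~\ref{thm:linear}) and the description of the covariance matrix
(Theorem~\ref{thm:target}). Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:conc} concludes.

\section{The Algorithms}\label{sec:algo}

We minimize $f=g\circ h$, where $g$ is strictly increasing and $h:\R^d\to\R$ is
real-analytic. Write $K_\ell=\{x:h(x)\le\ell\}$. The algorithm keeps a
\emph{reference point} $y^t$, whose \emph{level} is $\ell^t=h(y^t)$. Throughout the
paper we assume that $K_{\ell^0}$ is bounded.

Let $k$ be an integer such that every $K_\ell$ with $\ell\le\ell^0$ meets every line in
at most $k$ intervals. Such a $k$ exists because the fibers of a bounded subanalytic
family have a bounded number of connected components \cite{Bierstone1988}. For a
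polynomial one may take the degree. The algorithm uses no other information on $h$,
and its cost per epoch depends on $k$ only through $\ln k$.

\subsection{Deterministic NGD at a Fixed Level}

Let $\theta=(m,A)$ with $A$ invertible, and let $P_\theta$ be the law of $m+AZ$ with
$Z\sim\mathcal N(0,I)$. Its covariance matrix is $C=AA^\trans$. A tangent vector
$v=(u,S)$ consists of $u\in\R^d$ and a symmetric matrix $S$. We use the exponential
coordinates of \cite{Glasmachers2010}, in which the step and the Fisher metric are
\[
 \theta\oplus v=(m+Au,\;Ae^{S/2}),\qquad
 \ip{v}{v'}=u^\trans u'+\tfrac12\Tr(SS').
\]
Put $\iota=(0,I)$. A step $v$ changes $\ln\abs{\det A}$ by exactly $\ip{\iota}{v}$,
and $\norm{\iota}^2=d/2$.

At level $\ell$ we charge the cost $\chi(z)=\ind\{h(m+Az)>\ell\}$. For a constant
$\delta>0$ define
\[
 J_\ell(\theta)=\E[\chi(Z)],\qquad
 \Phi_\ell(\theta)=J_\ell(\theta)-\delta\ln\abs{\det A}.
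\]
The natural gradient of $J_\ell$ is $(a,B)$, where
\[
 a=\E[\chi(Z)Z],\qquad B=\E[\chi(Z)(ZZ^\trans-I)].
\]
Hence the natural gradient of $\Phi_\ell$ is $G=(a,B-\delta I)$. The deterministic
step $\theta\mapsto\theta\oplus(-\eta G)$ inflates the distribution and pushes it away
from the points that are worse than the reference point.

\subsection{Stochastic NGD Algorithm}

Choose any sample size $n\ge1$. All other parameters are determined by
$\delta\in(0,1)$:
\begin{gather*}
 s=\Bigl(\frac{\delta}{16(k+d)}\Bigr)^2,\qquad \Lambda=d\ln\frac1s,\qquad
 R^2=3d+40+16\ln\frac1\delta,\\
 \eta=\min\Bigl\{\frac1{16},\frac{n\delta^4}{200d}\Bigr\},\qquad
 T=\Bigl\lceil\frac{6400R^2\Lambda}{\eta\delta}\Bigr\rceil .
\end{gather*}
We take $\delta$ so small that $40000\,dR^2\Lambda\delta\le1$. This is possible with
$1/\delta$ polynomial in $d$ and $\ln k$. We will use the consequences
\begin{equation}\label{eq:par}
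 \Lambda\ge2,\qquad \eta T\le\frac1{6d\delta^2},\qquad
 (2+R^2)\Pr[\norm Z>R]\le\frac{\delta^2}{16}.
\end{equation}
The last one follows from $\Pr[\norm Z>R]\le2^{d/2}e^{-R^2/4}$ and
$2+R^2\le8e^{R^2/8}$.

Start from points $m^0,y^0$ with $f(m^0)<f(y^0)$ and any invertible $A^0$. Epoch
$t=0,1,\dots$ consists of the following steps.
\begin{enumerate}\itemsep0em
\item Set $\theta_0=(m^t,A^t)$ and draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
\item For $i=0,\dots,\tau-1$, with $\theta_i=(m_i,A_i)$, draw
 $z_1,\dots,z_n\sim\mathcal N(0,I)$ and set
 \begin{gather*}
 \widehat G_i=\frac1n\sum_{j=1}^n\ind\{f(m_i+A_iz_j)>f(y^t)\}\,
 (z_j,\;z_jz_j^\trans-I)-\delta\iota,\\
 \theta_{i+1}=\theta_i\oplus(-\eta\widehat G_i).
 \end{gather*}
\item Draw two points from $P_{\theta_\tau}$ and name them so that $f(x')<f(x'')$.
\item If $f(x'')\le f(y^t)$ and $\abs{\det A_\tau}\ge s^d\abs{\det A^t}$,
 \emph{accept}: set $m^{t+1}=x'$, $y^{t+1}=x''$ and $A^{t+1}=sA_\tau$.
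\item Otherwise \emph{reject}: set $m^{t+1}=m^t$, $y^{t+1}=y^t$ and $A^{t+1}=sA^t$.
\end{enumerate}
Ties have probability zero, since $h$ is analytic and not constant. Thus $m^t$ is
always an interior point of $K_{\ell^t}$. An epoch uses at most $nT+2$ evaluations, a
fixed number that is polynomial in $d$, $n$ and $\ln k$. The parameters are chosen to
keep the proofs short and are far from practical values.

\subsection{Difference from Related Algorithms}

The cost $\chi$ is the indicator of $V_f(x)>V_f(y^t)$. It is therefore an invariant
cost in the general sense of \cite{Akimoto2012}. Unlike a quantile weight, it does not
move with $\theta$, so step~2 descends a fixed function.

Maximizing the entropy of a Gaussian under an acceptance threshold, and then lowering
the threshold, is the principle of Gaussian adaptation \cite{Kjellstrom1981}. Reducing
the variance along failed steps appears in \cite{Arnold2012}, and stopping a
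stochastic gradient method at a random index in \cite{Ghadimi2013}. The recentering in
step~4 is there because $K_\ell$ need not be convex. It restores a high success
probability even where the gradient of $J_\ell$ vanishes.

\subsection{Basic Properties}

\noindent\textbf{Invariance.}
The algorithm sees $f$ only through comparisons, so $g$ plays no role. Its updates are
expressed in the coordinates $z$, so it commutes with invertible affine maps of the
search space that are also applied to the initial state.

\medskip\noindent\textbf{Volume.}
The density of $P_\theta$ is at most $(2\pi)^{-d/2}\abs{\det A}^{-1}$. Consequently,
\begin{equation}\label{eq:vol}
 J_\ell(\theta)\le\tfrac12\quad\Longrightarrow\quad\abs{\det A}\le\vol K_\ell .
\end{equation}
At level $\ell^t$ the conclusion reads $(\det C)^{1/d}\le V_f(y^t)$. The invariant
cost thus limits the inflation, although the algorithm never computes it.

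\medskip\noindent\textbf{Smoothness.}
In the Fisher metric, $J_\ell$ is smooth with a constant that does not depend on $h$.

\begin{proposition}\label{prop:smooth}
We have $\norm{(a,B)}\le\frac12$, and for every $v$,
\[
 J_\ell(\theta\oplus v)\le J_\ell(\theta)+\ip{(a,B)}{v}+4\norm v^2 .
\]
\end{proposition}

\begin{proof}
Let $l(r)$ be the log-density of $\mathcal N(ru,e^{rS})$ at a point $x$. With
$z=e^{-rS/2}(x-ru)$ and $u_r=e^{-rS/2}u$,
\[
 l'=u_r^\trans z+\tfrac12(z^\trans Sz-\Tr S),\qquad
 l''=-\norm{u_r}^2-2u_r^\trans Sz-\tfrac12z^\trans S^2z .
\]
The first two derivatives of $J_\ell(\theta\oplus rv)$ are the expectations of
$(\chi-\frac12)l'$ and $(\chi-\frac12)(l'^2+l'')$ under this distribution. At $r=0$
the first equals $\ip{(a,B)}{v}$, and $\E[l'^2]=\norm v^2$. This gives the first
claim.

Suppose $\norm v\le1$ and $0\le r\le1$. Then $\norm{u_r}^2\le e^{\sqrt2}\norm u^2$, so
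\[
 \E[l'^2+\abs{l''}]\le3\norm{u_r}^2+2\Tr S^2\le16\norm v^2 .
\]
The second derivative is at most $8\norm v^2$, and Taylor's formula applies. If
$\norm v>1$, the remainder is at most $1+\norm v/2\le4\norm v^2$.
\end{proof}

\noindent\textbf{Balance.}
Let $\Ell_\theta=\{m+Az:\norm z\le R\}$. For $\ell\le\ell^0$, we call the pair
$(\theta,\ell)$ \emph{balanced} if
\[
 J_\ell(\theta)\le\frac1{20}\qquad\text{and}\qquad\norm G\le\frac{\delta}{4R}.
\]
Its \emph{margin} $\gamma(\theta,\ell)$ is the largest $\gamma\ge0$ with
$P_\theta[\ell-\gamma<h\le\ell]\le1/20$. The following proposition says that a
balanced distribution cannot sit on a slope. Its last statement is an ellipsoidal form
of Goldstein's stationarity condition \cite{Goldstein1977}.

\begin{proposition}\label{prop:bal}
If $(\theta,\ell)$ is balanced, then $B\succeq\frac34\delta I$, the function $h$ takes
the value $\ell$ on $\Ell_\theta$, and no vector $u$ satisfies $u^\trans\nabla h>0$ on
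all of $\Ell_\theta$.
\end{proposition}

\begin{proof}
We have $\norm a\le\delta/(4R)$, and the spectral norm of $B-\delta I$ is at most
$\sqrt2\,\delta/(4R)\le\delta/4$. This proves the first claim.

If one of the other claims fails, then after a rotation $\chi$ is nondecreasing in
$z_1$ on the ball $\norm z\le R$. So it agrees almost everywhere on this ball with a
function $\tilde\chi(z)=\ind\{z_1>b(z_2,\dots,z_d)\}$, where $\abs b\le R$. For the
standard normal density $\varphi$,
\[
 \int_b^\infty(x^2-1-Rx)\varphi(x)\,\mathrm dx=(b-R)\varphi(b)\le0 .
\]
Hence $\E[\tilde\chi(Z)(Z_1^2-1-RZ_1)]\le0$. The Cauchy--Schwarz inequality and
\eqref{eq:par} now give
\[
 B_{11}-Ra_1\le\bigl((2+R^2)\Pr[\norm Z>R]\bigr)^{1/2}\le\delta/4 .
\]
Thus $B_{11}\le\delta/2$, which contradicts the first claim.
\end{proof}

\noindent\textbf{Recentering.}
The new mean may lie close to the boundary of the new sublevel set. We measure this by
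the \emph{deficiency}
\[
 N^t=\min\{j\ge0: J_{\ell^t}(m^t,s^iA^t)\le\delta\text{ for all }i\ge j\},
\]
which is finite because $m^t$ is an interior point. A rejection gives
$N^{t+1}=\max\{N^t-1,0\}$. Let $\tilde N^t$ be $N^{t+1}$ if epoch $t$ is accepted and
$0$ otherwise. We write $\E_t$ for the expectation given the history before epoch $t$.
The next proof counts boundary crossings, as in Kane's bound on Gaussian noise
sensitivity \cite{Kane2011}.

\begin{proposition}\label{prop:recenter}
$\E_t[(\tilde N^t)^2]\le1/4$.
\end{proposition}

\begin{proof}
Let $K$ be a closed set that meets every line in at most $k$ intervals. Let $X,Z$ be
independent standard normal vectors, let $0<r\le1$, and put
$\pi=\Pr[X\in K,\,X+rZ\notin K]$. The sequence $X+jrZ$, $j=0,\dots,M$, leaves $K$ at
most $k$ times. The law of $(X+jrZ,Z)$ is within total variation distance
$jr\sqrt d/2$ of the law of $(X,Z)$, as one sees by conditioning on $Z$. Therefore
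$\sum_{j<M}(\pi-jr\sqrt d/2)\le k$. Taking $M=\lceil r^{-1/2}\rceil$ gives
\begin{equation}\label{eq:cross}
 \pi\le(k+d)\sqrt r .
\end{equation}

Now condition on $\theta_\tau$. For $j\ge1$, the event $\tilde N^t=j$ implies
$h(x'')\le\ell^0$ and $J_{h(x'')}(x',s^jA_\tau)>\delta$. There are two choices for
which draw of step~3 is $x''$. Condition on that draw, and apply \eqref{eq:cross} to
its sublevel set in the coordinates $z$. Markov's inequality bounds the probability of
$\tilde N^t=j$ by $2(k+d)s^{j/2}/\delta$. Since $\sum_{j\ge1}j^2s^{j/2}\le2\sqrt s$,
the second moment is at most $4(k+d)\sqrt s/\delta=1/4$.
\end{proof}

\section{Convergence Properties of the Stochastic NGD Algorithm}\label{sec:conv}

We call an accepted epoch \emph{productive} if $(\theta_\tau,\ell^t)$ is balanced and
$\ell^{t+1}\le\ell^t-\gamma(\theta_\tau,\ell^t)$. We call it \emph{enlarging} if
$\ln\abs{\det A_\tau}\ge\ln\abs{\det A^t}+7\Lambda$. The analysis has two parts. A
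volume argument shows that a fixed fraction of the epochs is productive. A geometric
argument then bounds the margin of every balanced pair from below.

\begin{proposition}\label{prop:epoch}
If $N^t=0$, epoch $t$ is productive or enlarging with conditional probability at least
$1/2$.
\end{proposition}

\begin{proof}
Continue step~2 up to $i=T$, so that the path $(\theta_i)$ is independent of $\tau$.
Write $J_i,\Phi_i,G_i$ for the values at $\theta_i$ and level $\ell^t$. Then
$J_0\le\delta$. The error $\Xi_i=\widehat G_i-G_i$ has conditional mean zero and
conditional second moment at most $d(d+3)/(2n)\le2d^2/n$.

We apply Proposition~\ref{prop:smooth}, using $\eta\le1/16$,
$\norm{\widehat G_i}^2\le2\norm{G_i}^2+2\norm{\Xi_i}^2$ and
$-\frac12\norm{G_i}^2-\delta\ip{\iota}{G_i}\le\delta^2d/4$. It gives
\begin{align*}
 \Phi_{i+1}-\Phi_i&\le-\tfrac\eta2\norm{G_i}^2-\eta\ip{G_i}{\Xi_i}
   +8\eta^2\norm{\Xi_i}^2,\\
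 J_{i+1}-J_i&\le\tfrac14\eta\delta^2d-\eta\ip{G_i+\delta\iota}{\Xi_i}
   +8\eta^2\norm{\Xi_i}^2 .
\end{align*}
By \eqref{eq:par} and the choice of $\eta$, the sum $\sum_{i<T}\eta^2\norm{\Xi_i}^2$
has expectation at most $\delta^2/600$. Both $G_i$ and $G_i+\delta\iota$ have norm at
most one. By Doob's inequality, each of the two martingales formed by the middle terms
exceeds $\delta/2$ at some time with probability at most $4/600$. By Markov's
inequality, the sum of the last terms exceeds $\delta/2$ with probability at most
$16/600$. So with probability at least $19/20$ we have, for all $i\le T$,
\[
 J_i\le2\delta+\tfrac1{24}\le\tfrac1{20},\qquad
 \Phi_i\le\Phi_0+\delta-\tfrac\eta2\sum_{j<i}\norm{G_j}^2 .
\]
Fix such a path. Since $J_i-J_0\ge-\delta$, the second inequality implies
\begin{equation}\label{eq:gain}
 \ln\abs{\det A_i}-\ln\abs{\det A_0}
 \ge-2+\frac{\eta}{2\delta}\sum_{j<i}\norm{G_j}^2 .
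\end{equation}
In particular, the determinant test of step~4 is passed.

Call $i<T$ bad if $\norm{G_i}>\delta/(4R)$ and
$\eta\sum_{j<i}\norm{G_j}^2<16\delta\Lambda$. There are at most
$1+256R^2\Lambda/(\eta\delta)\le T/20$ bad indices. If $\tau$ is not bad, then either
the right-hand side of \eqref{eq:gain} at $i=\tau$ is at least $7\Lambda$, or
$(\theta_\tau,\ell^t)$ is balanced. In the first case the epoch is enlarging with
probability at least $1-2/20$. In the second case it is productive with probability at
least $1-4/20$. The total probability of failure is at most $6/20$.
\end{proof}

By \eqref{eq:vol}, the epochs cannot keep enlarging the distribution. To make this
precise, let $\Pi^t$ be the number of productive epochs before epoch $t$, and put
\[
 W^t=\ln\abs{\det A^t}-4\Lambda N^t .
\]

\begin{proposition}\label{prop:density}
Almost surely $\liminf_{t\to\infty}\Pi^t/t\ge1/8$. For every bounded stopping time
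$\sigma$,
\[
 \E[\sigma]\le\frac{\ln\vol K_{\ell^0}-W^0}{\Lambda}+8\,\E[\Pi^\sigma].
\]
\end{proposition}

\begin{proof}
Applying \eqref{eq:vol} to $(m^t,s^{N^t}A^t)$ gives
\begin{equation}\label{eq:W}
 W^t\le\ln\abs{\det A^t}-\Lambda N^t\le\ln\vol K_{\ell^t}\le\ln\vol K_{\ell^0}.
\end{equation}
Define
\[
 Y^t=-2+4\cdot\ind\{N^t\ge1\}
 +8\cdot\ind\{\text{epoch $t$ is productive or enlarging}\}-4\tilde N^t .
\]
The change of $\ln\abs{\det A^t}$ is at least $-2\Lambda$ in every epoch, and at least
$6\Lambda$ in an enlarging one. Moreover
$N^{t+1}-N^t\le\tilde N^t-\ind\{N^t\ge1\}$. Hence
\begin{equation}\label{eq:Y}
 Y^t\le\frac{W^{t+1}-W^t}{\Lambda}+8(\Pi^{t+1}-\Pi^t).
\end{equation}
Propositions~\ref{prop:recenter} and \ref{prop:epoch} give $\E_t[Y^t]\ge-2+4-1=1$,
both when $N^t\ge1$ and when $N^t=0$. The $Y^t$ have bounded second moments, so the
strong law for martingales yields
\begin{equation}\label{eq:lln}
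 \sum_{j<t}\bigl(Y^j-\E_j[Y^j]\bigr)=o(t)\quad\text{almost surely.}
\end{equation}
Sum \eqref{eq:Y} and use \eqref{eq:W}. The first claim then follows from
\eqref{eq:lln}, and the second from optional stopping.
\end{proof}

We turn to the margin. From here on, $c$ denotes positive constants that may change
from line to line. They may depend on $h$, $\ell^0$ and the parameters, but not on
$m^0$ or $A^0$. The symbol $\asymp$ means equality up to such constants, and $\norm A$
is the spectral norm. We use three classical facts.
\begin{itemize}\itemsep0em
\item \emph{{\L}ojasiewicz's inequality} \cite{Bierstone1988}. Near any point $x_0$, an
 analytic function satisfies $\norm{\nabla h(x)}\ge c\abs{h(x)-h(x_0)}$.
\item \emph{The sublevel set estimate} \cite{Carbery1999}. If
 $\abs{\psi^{(j)}}\ge b>0$ on an interval, with $j\ge1$, then the part of the interval
 where $\abs\psi\le\gamma$ has length at most $c_j(\gamma/b)^{1/j}$.
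\item \emph{Curve selection} \cite{Bochnak1998}. Every point in the closure of a
 semialgebraic set is the endpoint of an analytic arc whose other points lie in the
 set.
\end{itemize}
Let $\Sigma$ be the set of values of $h$ at its critical points in $K_{\ell^0}$. By the
first fact and compactness, $\Sigma$ is finite and
\begin{equation}\label{eq:loj}
 \norm{\nabla h(x)}\ge c\dist(h(x),\Sigma)\qquad\text{on }K_{\ell^0}.
\end{equation}

Our first theorem excludes premature convergence on every function considered here.

\begin{theorem}\label{thm:global}
There is an integer $\rho\ge2$ such that, almost surely, $\ell^t$ converges to a
critical value $\ell^*\in\Sigma$ and $\ell^t-\ell^*=O(t^{-1/(\rho-1)})$.
\end{theorem}

\begin{proof}
Let $(\theta,\ell)$ be balanced. Since $P_\theta$ gives mass at least $19/20$ to the
bounded set $K_{\ell^0}$, the ellipsoid $\Ell_\theta$ lies in a fixed ball. On that
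ball $\nabla h$ is Lipschitz. Proposition~\ref{prop:bal} provides
$x,\tilde x\in\Ell_\theta$ with $h(x)=\ell$ and
$\nabla h(x)^\trans\nabla h(\tilde x)\le0$. Then
$\norm{\nabla h(x)}\le\norm{\nabla h(x)-\nabla h(\tilde x)}$, and so
\begin{equation}\label{eq:size}
 \norm A\ge c\norm{\nabla h(x)}
 \quad\text{for some }x\in\Ell_\theta\text{ with }h(x)=\ell .
\end{equation}

The function $h$ is not constant on any line that meets $K_{\ell^0}$. So at each point
of $K_{\ell^0}$ and for each unit vector $u$, some derivative $\partial_u^jh$ with
$j\ge1$ is nonzero. By compactness there is $\rho\ge2$ such that we can always choose
$j\le\rho$ with $\abs{\partial_u^jh}\ge c$ on a segment of fixed length, in direction
$u$, centered at that point. A bounded number of such segments covers the intersection
of any line with $K_{\ell^0}$. By the sublevel set estimate, the set
$\{\ell-\gamma<h\le\ell\}$ therefore meets every line in length at most
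$\gamma^{1/\rho}/c$.

Conditionally on a line parallel to its longest axis, $P_\theta$ has density at most
$1/\norm A$. Thus $P_\theta[\ell-\gamma<h\le\ell]\le\gamma^{1/\rho}/(c\norm A)$.
Together with \eqref{eq:size} and \eqref{eq:loj}, this gives
\begin{equation}\label{eq:margin}
 \gamma(\theta,\ell)\ge c\norm A^\rho
 \qquad\text{and}\qquad
 \gamma(\theta,\ell)\ge c\dist(\ell,\Sigma)^\rho .
\end{equation}

The sequence $\ell^t$ is nonincreasing and bounded below. There are infinitely many
productive epochs, so by \eqref{eq:margin} its limit $\ell^*$ lies in $\Sigma$. Each
late productive epoch reduces $\Delta^t=\ell^t-\ell^*$ by at least $c(\Delta^t)^\rho$,
and hence increases $(\Delta^t)^{1-\rho}$ by at least $c$.
Proposition~\ref{prop:density} gives the rate.
\end{proof}

We now describe the minima at which the rate is linear. Take affine coordinates $\xi$
centered at a critical point $x^*$, and expand
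$h-h(x^*)=\sum_\alpha c_\alpha\xi^\alpha$. The \emph{Newton polyhedron} is the convex
hull of the sets $\alpha+[0,\infty)^d$ with $c_\alpha\ne0$. For weights
$w\in(0,\infty)^d$, let $h_w$ be the sum of the nonzero terms for which
$w^\trans\alpha$ is smallest. These polynomials correspond to the compact faces of the
polyhedron.

\begin{definition}
The point $x^*$ is a \emph{Newton-nondegenerate minimum} if there are affine
coordinates centered at $x^*$ in which $h_w(\xi)>0$ for all $w\in(0,\infty)^d$ and all
$\xi$ with no zero coordinate.
\end{definition}

At any local minimum we have $h_w\ge0$. In particular, each vertex of the polyhedron
has even exponents and a positive coefficient. Every compact face contains a vertex.
An arbitrarily small increase of the vertex coefficients therefore makes the minimum
Newton-nondegenerate without changing its polyhedron. In this sense the condition is
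generic, however singular the polyhedron is.

Let $\Min$ be the set of exponents with $c_\alpha\neq0$ that are minimal in the
componentwise order. It is finite by Dickson's lemma. Expressing $m$ and $C$ in the
coordinates $\xi$, put
\[
 r_i=(m_i^2+C_{ii})^{1/2},\qquad D=\diag(r_1,\dots,r_d).
\]
The next proposition is the geometric core of the paper.

\begin{proposition}\label{prop:blowup}
Let $x^*$ be a Newton-nondegenerate minimum. There are a neighborhood $U$ of $x^*$ and
$c>0$ such that every balanced pair $(\theta,\ell)$ with $\Ell_\theta\subset U$
satisfies, with $\Delta=\ell-h(x^*)$,
\begin{gather}
 \gamma(\theta,\ell)\ge c\Delta,\label{eq:lin}\\
 cD^2\preceq C\preceq dD^2,\qquad
 c\Delta\le\max_{\alpha\in\Min:\,\alpha_i>0}r^\alpha\le\Delta/c
 \quad(i=1,\dots,d).\label{eq:shape}
\end{gather}
\end{proposition}

\begin{proof}
We work in the coordinates $\xi$ and assume $h(x^*)=0$. Grouping the terms of the
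Taylor series gives, near $0$,
\begin{equation}\label{eq:group}
 h(\xi)=\sum_{\alpha\in\Min}\xi^\alpha\psi_\alpha(\xi),
 \qquad\psi_\alpha\text{ analytic},\quad\psi_\alpha(0)=c_\alpha .
\end{equation}
Let $p=\sum_{\Min}c_\alpha\xi^\alpha$ and $M(\xi)=\sum_{\Min}\abs{\xi^\alpha}$. Every
exponent of $h_w$ lies in $\Min$, so $p_w=h_w$.

\emph{Two inequalities.} We first recall why, near $0$,
\begin{equation}\label{eq:newton}
 p\ge cM\qquad\text{and}\qquad\sum_i\abs{\xi_i\partial_ip}\ge cM .
\end{equation}
Suppose not. Consider the semialgebraic set of pairs $(\xi,b)$ such that $b>0$, no
$\xi_i$ is zero, and one of the left-hand sides is less than $bM(\xi)$. Its closure
contains $(0,0)$. Curve selection gives an arc in it with $b(\epsilon)\to0$ and
$\xi_i(\epsilon)=\zeta_i\epsilon^{w_i}(1+o(1))$, where $\zeta_i\ne0$ and $w_i>0$. Let
$\nu=\min_{\Min}w^\trans\alpha>0$. Along the arc, $M\asymp\epsilon^\nu$, while
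\[
 p=(h_w(\zeta)+o(1))\epsilon^\nu,\qquad
 \sum_iw_i\xi_i\partial_ip=(\nu h_w(\zeta)+o(1))\epsilon^\nu .
\]
Since $h_w(\zeta)>0$, this is a contradiction.

\emph{Rescaling.} Take any sequence of balanced pairs $(\theta_j,\ell_j)$ whose
ellipsoids shrink to $0$. It suffices to prove \eqref{eq:lin} and \eqref{eq:shape}
along a subsequence, for some $c>0$. Let $M_j=M(r)$, evaluated for $\theta_j$. Every
row of the matrix $D_j^{-1}(m_j,A_j)$ has norm one. Passing to a subsequence, we may
assume
\[
 D_j^{-1}m_j\to\bar m,\qquad D_j^{-1}A_j\to\bar A,\qquad
 r^\alpha/M_j\to\beta_\alpha\quad(\alpha\in\Min),
\]
where $\sum_\alpha\beta_\alpha=1$. Since $D_j\to0$, \eqref{eq:group} shows that
$q_j(\zeta)=h(D_j\zeta)/M_j$ converges, together with its gradient and uniformly on
bounded sets, to the polynomial
$q(\zeta)=\sum_{\Min}\beta_\alpha c_\alpha\zeta^\alpha$. By \eqref{eq:newton}, on all
of $\R^d$,
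\begin{equation}\label{eq:limit}
 q(\zeta)\ge c\sum_{\Min}\beta_\alpha\abs{\zeta^\alpha},\qquad
 \sum_i\abs{\zeta_i\partial_iq(\zeta)}\ge c\sum_{\Min}\beta_\alpha\abs{\zeta^\alpha}.
\end{equation}
Let $L=\bar m+\bar A\R^d$. Because of the row normalization, no coordinate vanishes
identically on $L$.

\emph{The limit is not constant.} Suppose that $q$ is constant on $L$. By
\eqref{eq:limit}, each monomial with $\beta_\alpha>0$ is bounded on $L$, and hence
constant there. It is a product of nonzero affine functions on $L$, so each factor is
a nonzero constant. Thus every variable that occurs in $q$ is constant on $L$, and
$\nabla q$ takes a single value $u$ on $L$. The second inequality in \eqref{eq:limit}
shows that $u\ne0$. The ellipsoids $D_j^{-1}\Ell_{\theta_j}$ converge to a compact
subset of $L$. For large $j$ we therefore have $u^\trans\nabla q_j>0$ on them, that
is, $(D_ju)^\trans\nabla h>0$ on $\Ell_{\theta_j}$. This contradicts
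Proposition~\ref{prop:bal}.

\emph{The margin.} It follows that $Q(z)=q(\bar m+\bar Az)$ is a nonnegative,
nonconstant polynomial, so $Q(Z)$ has no atoms. It is the pointwise limit of
$h(m_j+A_jz)/M_j$. By Proposition~\ref{prop:bal}, $\ell_j/M_j$ is a value of $q_j$ on
a fixed bounded set, so we may assume $\ell_j/M_j\to\lambda$. We have
$\Pr[Q(Z)\le\lambda]\ge19/20$, which forces $\lambda>0$. Thus $\ell_j\asymp M_j$.
Choose $b>0$ with $\Pr[\lambda-b<Q(Z)\le\lambda]<1/20$. Then
$\gamma(\theta_j,\ell_j)\ge bM_j$ for large $j$. This proves \eqref{eq:lin}.

\emph{The shape.} By dominated convergence and Proposition~\ref{prop:bal},
\[
 \E\bigl[\ind\{Q(Z)>\lambda\}(ZZ^\trans-I)\bigr]\succeq\tfrac34\delta I .
\]
If $Q$ were invariant under translation along a unit vector, the quadratic form on the
left would vanish at that vector. So $Q$ has no such direction. It follows that
$\bar A$ is invertible, and then that $q$ depends on every variable. The first
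statement gives $C\succeq cD^2$. The second gives, for each $i$, an $\alpha$ with
$\alpha_i>0$ and $\beta_\alpha>0$. Finally, $C\preceq dD^2$ and $r^\alpha\le M_j$ hold
by definition. This proves \eqref{eq:shape}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:linear}
Let $\ell^*\in\Sigma$, and suppose that every critical point with value $\ell^*$ is a
Newton-nondegenerate minimum. Put $\Delta^t=h(y^t)-\ell^*$. There is $c>0$ such that,
almost surely on the event $\ell^t\to\ell^*$,
\begin{equation}\label{eq:rate}
 \limsup_{t\to\infty}\frac1t\ln\Delta^t\le-\frac c8 .
\end{equation}
If $K_{\ell^0}$ contains only one critical point, this event has probability one. In
that case the first epoch $\sigma_\epsilon$ with $\Delta^t\le\epsilon$ satisfies, for
$0<\epsilon<\Delta^0$,
\begin{equation}\label{eq:hit}
 \E[\sigma_\epsilon]\le\frac{\frac d2\ln V_f(y^0)-W^0}{\Lambda}
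 +8\Bigl\lceil\frac1c\ln\frac{\Delta^0}{\epsilon}\Bigr\rceil .
\end{equation}
\end{theorem}

\begin{proof}
We claim that $\gamma(\theta,\ell)\ge c(\ell-\ell^*)$ for all balanced pairs with
$\ell-\ell^*$ positive and small. Otherwise there are balanced pairs with
$\ell_j\downarrow\ell^*$ and $\gamma(\theta_j,\ell_j)/(\ell_j-\ell^*)\to0$. By
\eqref{eq:margin}, $\norm{A_j}\to0$. By \eqref{eq:size}, a subsequence of the
ellipsoids shrinks to a critical point with value $\ell^*$. This contradicts
\eqref{eq:lin}.

So every late productive epoch multiplies $\Delta^t$ by at most $1-c\le e^{-c}$, and
no epoch increases it. Proposition~\ref{prop:density} gives \eqref{eq:rate}.

If there is only one critical point, then $\Sigma=\{\ell^*\}$ and
Theorem~\ref{thm:global} gives $\ell^t\to\ell^*$ almost surely. By \eqref{eq:margin},
the claim extends to all $\ell\le\ell^0$ with a smaller $c$. At most
$\lceil c^{-1}\ln(\Delta^0/\epsilon)\rceil$ productive epochs can then precede
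$\sigma_\epsilon$. Apply Proposition~\ref{prop:density} to $\min\{\sigma_\epsilon,t\}$
and let $t\to\infty$.
\end{proof}

Since an epoch has bounded cost, the convergence is also linear in the number of
evaluations. Balance and margin are affine-invariant, so the rate does not depend on
how ill-conditioned the coordinates $\xi$ are. The initial matrix enters only the
first term of \eqref{eq:hit}. For fixed $m^0$ and $y^0$, that term grows at most
logarithmically in $\norm{A^0}$ and $\norm{(A^0)^{-1}}$.

It remains to say what the covariance matrix learns. Near the minimum we have
$h-h(x^*)\asymp M$, by \eqref{eq:group} and \eqref{eq:newton}. The second part of
\eqref{eq:shape} therefore says that, up to constant factors, the box
$\prod_i[-r_i,r_i]$ fits in the sublevel set and none of its sides can be lengthened.
The first part says that $C$ has the axes and the side lengths of this box.

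\begin{theorem}\label{thm:target}
Suppose that $K_{\ell^0}$ contains only one critical point $x^*$, and put
$\Delta^t=h(y^t)-h(x^*)$. The following statements hold almost surely.
\begin{enumerate}
\item[(i)] If $x^*$ is a Newton-nondegenerate minimum, then $(\theta_\tau,\ell^t)$
 satisfies \eqref{eq:shape} in all but finitely many productive epochs, and hence in a
 set of epochs of lower density at least $1/8$.
\item[(ii)] Suppose that, in some affine coordinates centered at $x^*$, one polynomial
 $h_w$ is positive on $\R^d\setminus\{0\}$. Normalize $w$ so that $w^\trans\alpha=1$
 on its terms, and order the coordinates so that $w_1\le\dots\le w_d$. Then $x^*$ is
 Newton-nondegenerate, and in the epochs of (i),
 \begin{equation}\label{eq:target}
  C_\tau\asymp\diag\bigl((\Delta^t)^{2w_1},\dots,(\Delta^t)^{2w_d}\bigr),\qquad
  (\det C_\tau)^{1/d}\asymp V_f(y^t),
 \end{equation}
 where the first relation is in the positive semidefinite order. Along the full
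 sequence of epochs, the $i$th largest eigenvalue of $C^t=A^t(A^t)^\trans$ satisfies
 \begin{equation}\label{eq:exponent}
  \lim_{t\to\infty}\frac{\ln\lambda_i(C^t)}{\ln\Delta^t}=2w_i .
 \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The margins of the productive epochs are summable. By \eqref{eq:margin} and
\eqref{eq:size}, their ellipsoids shrink to $x^*$. Thus (i) follows from
Propositions~\ref{prop:blowup} and \ref{prop:density}.

In case (ii), positivity on the axes shows that $h_w$ contains each pure power
$\xi_i^{1/w_i}$. Given other weights $w'$, let $\kappa=\min_iw_i'/w_i$. Every exponent
of $h-h(x^*)$ satisfies $w'^\trans\alpha\ge\kappa\,w^\trans\alpha\ge\kappa$. Equality
holds exactly for the terms of $h_w$ that involve only the coordinates attaining
$\kappa$. So $h_{w'}$ is the restriction of $h_w$ to a nonzero coordinate subspace,
and $x^*$ is Newton-nondegenerate.

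Put $\bar r_i=r_i/\Delta^{w_i}$. Applying \eqref{eq:shape} to the pure powers shows
that all $\bar r_i$ are bounded above. For each $i$ it also gives an $\alpha$ with
$\alpha_i>0$ and $\bar r^\alpha\ge r^\alpha/\Delta\ge c$, where we use $\Delta\le1$
and $w^\trans\alpha\ge1$. Hence $\bar r_i\asymp1$, which proves the first relation in
\eqref{eq:target}. Since $h-h(x^*)\ge cM$ near $x^*$, the set $K_\ell$ lies in a box
with sides of order $\Delta^{w_i}$. Together with \eqref{eq:vol}, this proves the
second relation.

Now let $t<t'$ be consecutive late productive epochs. By \eqref{eq:target} and
\eqref{eq:W},
\[
 W^{t+1}\ge\ln\vol K_{\ell^t}-O(1)-4\Lambda\tilde N^t,\qquad
 W^{t'}\le\ln\vol K_{\ell^t}.
\]
Proposition~\ref{prop:recenter} and the Borel--Cantelli lemma give
$\tilde N^t=o(t)$. Summing \eqref{eq:Y} over $t<j<t'$ and using \eqref{eq:lln} and
$\E_j[Y^j]\ge1$, we obtain $t'-t=o(t')$. Hence $t'/t\to1$.

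During one epoch, the logarithm of each singular value of $A$ changes by at most
$\ln(1/s)+T+\sum(1+\norm z^2)$. Here the sum runs over the $nT$ normal vectors of
step~2, continued up to $i=T$. These bounds are independent, identically distributed
and integrable. By the strong law of large numbers, their sum over the epochs from $t$
to $t'$ is $o(t)$. Thus, for $t\le j\le t'$, \eqref{eq:target} gives
\[
 \ln\lambda_i(C^j)=2w_i\ln\Delta^t+o(t)=2w_i\ln\Delta^{t'}+o(t).
\]
A fixed change of coordinates alters the left-hand side by $O(1)$. Finally,
$\Delta^{t'}\le\Delta^j\le\Delta^t$, and $\abs{\ln\Delta^j}\ge cj$ for large $j$ by
Theorem~\ref{thm:linear}. This proves \eqref{eq:exponent}.
\end{proof}

\section{Examples}\label{sec:ex}

Each function below may be composed with an unknown invertible affine map and an
unknown increasing function.

\subsection{One Compact Facet}

If the Hessian $H$ at $x^*$ is positive definite, then $w_i=1/2$ for all $i$, and
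\eqref{eq:target} says that $C_\tau\asymp\Delta^tH^{-1}$. This is the inverse Hessian
law of \cite{Akimoto2012}, with a bounded condition number in place of convergence to
one. On $\sum_i\xi_i^{2a_i}$, with arbitrary positive integers $a_i$, the convergence
is linear and the eigenvalues decay like $(\Delta^t)^{1/a_i+o(1)}$. The condition
number of $C^t$ diverges unless all $a_i$ are equal.

Every minimum with $h-h(x^*)\ge c\norm{x-x^*}^4$ nearby is also of this type. Give
weight $1/4$ to coordinates $u$ along the kernel of the Hessian, and weight $1/2$ to
the others. The cubic terms in $u$ alone vanish at a minimum, so no term has weighted
degree less than one. By the growth condition, $h_w\ge c\norm u^4$. On $u=0$ it is a
positive definite quadratic form. This covers the nonconvex function
$(\xi_2-\xi_1^2)^2+\xi_1^4$. For isolated analytic minima it gives a linear rate under
the growth condition of \cite{Davis2024}, without gradients or knowledge of the
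optimal value.

\subsection{Several Compact Facets}

The function $\xi_1^8-\xi_1^5\xi_2+\xi_1^2\xi_2^2+\xi_2^8$ has two compact edges. Their
polynomials are $\xi_1^2(\xi_1^6-\xi_1^3\xi_2+\xi_2^2)$ and
$\xi_2^2(\xi_1^2+\xi_2^6)$, and both are positive off the axes. So
Theorem~\ref{thm:linear} applies at the origin. Near the origin the sublevel set at
level $\Delta$ has area of order $\Delta^{1/2}\ln(1/\Delta)$, whereas its convex hull
has area of order $\Delta^{1/4}$. No linear change of metric makes these sets
uniformly close to convex, yet the convergence is linear.

\subsection{A Minimum That Is Not Covered}

The minimum of $(\xi_2-\xi_1^2)^2+\xi_1^6$ is not Newton-nondegenerate in any affine
coordinates. Its valley bends on a scale much shorter than its length.
Theorem~\ref{thm:global} still gives an algebraic rate. We expect that the algorithm
does not converge linearly here, but we have not proven this.

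\section{Conclusion}\label{sec:conc}

We have shown that a comparison-based natural gradient algorithm with finite samples
converges to a critical value of every monotonic analytic-composite function with a
bounded initial sublevel set. At Newton-nondegenerate minima the convergence is
linear, and the covariance matrix follows the Newton polyhedron. Learning the inverse
Hessian is the special case in which that polyhedron has the vertices
$2e_1,\dots,2e_d$. Two facts drive the proof. The invariant cost bounds how long the
distribution can keep growing, and a distribution that has stopped growing cannot lie
on a slope.

Several questions remain. The rate constant comes from a compactness argument and is
not explicit. With several facets, we do not determine which maximal box is selected.
It is also open whether the standard CMA-ES, whose step-size control plays a role
similar to our inflation, converges linearly on the same class.

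\end{document}
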